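# MARKOV DECISION PROGRAMMING – STATIONARY POLICIES FOR THE MOMENT OPTIMAL PROBLEM WITHOUT UNIFORM ABSORPTION OR BOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov decision processes with countably many states and actions, assuming only that the total reward exists, possibly infinite, under deterministic stationary policies. For $2\le k\le\infty$ we prove that one deterministic stationary policy is $k$-moment optimal, among the policies with finite moments up to order $k$, at every state where some policy is. We also characterize the optimal policies. For finite action sets, almost sure absorption and moment conditions give the existence of optimal policies and the convergence of policy iteration.

## 1. Introduction

Jaquette [6] ranked the policies of a discounted Markov decision process by the mean of the return, breaking ties by the smaller second moment, then the larger third moment, and so on. Further work on this criterion with discounting includes Kadota, Kurano and Yasuda [7] and Bäuerle, Pitera and Stettner [1]. The first two moments of a first-passage reward were treated by Mandl [11] and Piribauer, Sankur and Baier [14] for finite models, and by Wu and Guo [17] for unbounded rewards with varying discount factors.

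The closest work is that of Liu and Liu [9], who treat all moments of the undiscounted reward in countable models. They characterize the $k$-moment optimal policies (their Theorem 2.6), reduce the problem to deterministic stationary policies (Theorems 2.7 and 2.8), and prove existence for finite action sets (Theorem 2.9). They require bounded rewards and absorption at a rate that is uniform over states and policies (Assumption A below). This excludes, for instance, a queue with unlimited waiting room that serves one customer at a time.

For the mean alone, absorption is known to be unnecessary. When the expected sum of the positive rewards is finite, van der Wal [16] proved that a stationary optimal policy exists whenever an optimal policy does. This theorem cannot simply be applied to one moment after another. Without absorption, the mean-optimal policies must satisfy a condition at infinity, so they need not be the policies of a smaller model. General results on lexicographic criteria remove randomization but not memory (Main and Randour [10]), and conditions at infinity can make deterministic stationary policies insufficient (Mayr and Munday [12]).

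This paper proves the reduction to stationary policies for every $2\le k\le\infty$ with no absorption assumption and no bound on the rewards. Policies with infinite moments may be present, in which case optimality refers to those with finite moments.

Theorem 2.1 characterizes the optimal policies of an arbitrary countable model for $k\ge2$. Theorem 2.2, the main result, gives one stationary policy that is optimal at every state where an optimal policy exists. Its only hypothesis is that the total reward exists under stationary policies (Assumption B), and Example 2.1 shows that this cannot be omitted. Theorem 2.3 obtains all four theorems of Liu and Liu, for $1\le k\le\infty$, from almost sure absorption and a moment condition (Assumption C). Section 3 extends their policy iteration to countable state spaces, under a slightly stronger moment condition.

The characterization follows the thrifty and equalizing pattern of Dubins and Savage [3]. The idea of building a stationary policy by fixing its actions on larger and larger sets is due to Ornstein [13]; see also [8]. The work here lies in keeping all $k$ moments optimal during this construction and in the limit, particularly when $k$ is odd.

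The state space $S\subset\{0,1,2,\dots\}$ contains $0$, and $S_0=S\setminus\{0\}$. The action set $A$ is nonempty and countable. The transition law $q(j|i,a)$ and the real reward $r(i,a)$ satisfy $q(0|0,a)=1$ and $r(0,a)=0$. State $0$ need not be reachable. We write $\Pi$ for the set of randomized history-dependent policies. A *stationary* policy is always deterministic, and is written $f^\infty$ with $f:S\to A$.

Let $X_t$ and $\Delta_t$ be the state and action at time $t$, and let $\mathcal F_t$ be generated by the history $h_t=(X_0,\Delta_0,\dots,X_t)$. A policy $\pi$ and an initial state $i$ determine $P_i^\pi$ and $E_i^\pi$. A history of positive probability is *realizable*, and $\pi(\bar h_t)$ denotes the continuation of $\pi$ after $h_t$, regarded as a policy started at $X_t$. Put
$$\tau=\inf\{t:X_t=0\},\qquad Y_t=\sum_{s<t}r(X_s,\Delta_s),\qquad Y=\lim_{t\to\infty}Y_t\ \text{ when the limit exists}.$$

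The hypothesis of [9], besides boundedness of $r$, is the following.

**ASSUMPTION A.** For some $N$ and $\alpha>0$, $P_i^\pi\{\tau\le N\}\ge\alpha$ for all $i$ and $\pi$.

Our main theorem replaces both hypotheses by the next one.

**ASSUMPTION B.** Under every stationary policy and from every state, $Y_t$ converges almost surely in $[-\infty,\infty]$.

Assumption B holds if $r\ge0$, if $r\le0$, if the positive rewards have a finite expected sum, or if stationary policies reach $0$ almost surely.

We use two standard facts.

**LEMMA 1.1.** *Fix $i$. A countable convex combination of measures $P_i^{\pi^n}$ equals $P_i^\pi$ for some $\pi\in\Pi$. Hence, if $\xi\ge0$ and $E_i^\pi\xi<\infty$ for all $\pi$, then $\sup_\pi E_i^\pi\xi<\infty$.*

PROOF. Let $\pi_t(\cdot|h_t)$ be the conditional law of $\Delta_t$ under the mixture. If the supremum were infinite, we could mix policies with $E_i^{\pi^n}\xi\ge2^n$ using the weights $2^{-n}$, $n\ge1$. ∎

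**LEMMA 1.2** (Rosenthal's inequality [5, Theorem 2.12]). *For $p\ge2$ there is a constant $C_p$ with the following property. Let $d_t$ be square integrable and $\mathcal F_{t+1}$-measurable with $E[d_t|\mathcal F_t]=0$, and put*
$$Q=E\Big(\sum_tE[d_t^2|\mathcal F_t]\Big)^{p/2}+E\sum_t|d_t|^p.$$
*Then $C_p^{-1}Q\le\sup_nE\big|\sum_{t<n}d_t\big|^p\le C_pQ$.*

## 2. The moment optimal problem

Fix $k\in\{1,2,\dots,\infty\}$. The letter $l$ always denotes a finite integer, and "odd" implies finite.

**DEFINITION 2.1.** A policy $\pi$ is *admissible at $i$* if $Y$ exists $P_i^\pi$-a.s. and $E_i^\pi|Y|^l<\infty$ for $l\le k$. For such a policy put
$$V_l(\pi,i)=E_i^\pi Y^l,\qquad M_l(\pi,i)=(-1)^{l+1}V_l(\pi,i).$$
Let $\Pi(k,i)$ be the set of policies that maximize $(M_l(\pi,i))_{1\le l\le k}$ lexicographically among those admissible at $i$. They are *$k$-moment optimal at $i$*. Put $\Pi(k)=\bigcap_i\Pi(k,i)$ and $G=\{i:\Pi(k,i)\ne\emptyset\}$.

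Under the hypotheses of [9] every policy is admissible, and these are the optimal policies of that paper [9, Theorem 2.5].

We shall often use the following consequence of the binomial theorem. If $Z$ and $Z'$ have finite $l$-th moments and equal moments of lower order, then so do $y+Z$ and $y+Z'$ for real $y$, and
$$E(y+Z)^l-E(y+Z')^l=EZ^l-EZ'^l.\tag{2.1}$$

For $i\in G$ let $\mu_i$ be the law of $Y$ under some policy in $\Pi(k,i)$. For $l\le k$ put
$$w_l(y,i)=\int(y+z)^l\,\mu_i(dz),\qquad V_l^*(i)=w_l(0,i).$$
These numbers do not depend on the chosen policy.

**DEFINITION 2.2.** For $i\in G$, let $A_k^*(i)$ consist of the actions $a$ with $q(G|i,a)=1$ and
$$\sum_jq(j|i,a)\,w_l(r(i,a),j)=V_l^*(i),\qquad l\le k,\tag{2.2}$$
the series being absolutely convergent. A policy is *conserving from $i$* if $X_t\in G$ and $\Delta_t\in A_k^*(X_t)$ for all $t$, $P_i^\pi$-a.s.

Expanding in powers of $y$ gives, for $a\in A_k^*(i)$,
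$$\sum_jq(j|i,a)\,w_l(y+r(i,a),j)=w_l(y,i),\qquad y\in\mathbb R,\ l\le k.\tag{2.3}$$
For a conserving policy we write $W_l(t)=w_l(Y_t,X_t)$.

**LEMMA 2.1.** *Let $\pi\in\Pi(k,i)$. Then $\pi(\bar h_t)\in\Pi(k,X_t)$ for every realizable history, $\pi$ is conserving from $i$, and $W_l(t)=E_i^\pi[Y^l|\mathcal F_t]$ for $l\le k$.*

PROOF. The continuation after a realizable history is admissible. If it is not optimal, replace it by a better admissible policy. The resulting policy is admissible at $i$ and, by (2.1), better than $\pi$. This proves the first assertion, and the last follows.

The same argument applies to a realizable history together with an action $a$ of positive conditional probability; the modified policy exists by Lemma 1.1. Thus taking $a$ and continuing as $\pi$ does is optimal at the current state. Conditioning on the next state gives (2.2). ∎

From here through Theorem 2.2, let $k\ge2$. Let $k'$ be the largest even integer not exceeding $k$, with $k'=\infty$ if $k=\infty$. For $x\in G$ put
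$$\varphi(x)=\min\{1,V_2^*(x)\}.$$
For odd $k$ we also use the central moments
$$m(x)=w_{k-1}(-V_1^*(x),x),\qquad \kappa(x)=w_k(-V_1^*(x),x).$$

**LEMMA 2.2.** *Let $\pi$ be conserving from $i\in G$.*

1. *For real $y$ and $l\le k'$, the process $w_l(y+Y_t,X_t)$ is a martingale. Moreover, $W_1(t)$ converges a.s. to a finite limit $W$.*
2. *If $Y_t$ converges a.s. in $[-\infty,\infty]$, then $\varphi(X_t)$ converges a.s.*
3. *If $\varphi(X_t)\to0$ a.s., then $Y=W$, $E|Y|^l<\infty$ for $l\le k'$, and $EY^l=V_l^*(i)$ for $l<k'$. If $k'<\infty$, then also $EY^{k'}\le V_{k'}^*(i)$.*

PROOF. (1) For even $n\le k$, Jensen's inequality gives
$$|w_l(y,x)|^{n/l}\le w_n(y,x),\qquad 1\le l\le n.\tag{2.4}$$
The process of order $n$ is nonnegative, so it is a martingale by (2.3) and Tonelli's theorem. The processes of lower order are then integrable by (2.4), and are martingales by (2.3). Also $EW_1(t)^2\le V_2^*(i)$, so $W_1(t)$ converges.

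(2) The nonnegative martingale $W_2(t)$ has a finite limit, and
$$V_2^*(X_t)=W_2(t)-W_1(t)^2+(W_1(t)-Y_t)^2.\tag{2.5}$$

(3) Since $|W_1(t)-Y_t|^2\le V_2^*(X_t)\to0$, we have $Y=W$. For even $n\le k$, Fatou's lemma and (2.4) give $EY^n\le V_n^*(i)$.

Almost surely, the translate of $\mu_{X_t}$ by $Y_t$ converges weakly to the point mass at $Y$, and its $n$-th moment $W_n(t)$ stays bounded. Hence $W_l(t)\to Y^l$ a.s. for $l<n$. By (2.4), $W_l$ is bounded in $L^{n/l}$, so $EY^l=W_l(0)=V_l^*(i)$. ∎

**THEOREM 2.1.** *Let $2\le k\le\infty$ and $i\in G$. If $k$ is even or infinite, then $\pi\in\Pi(k,i)$ if and only if*

(a) *$\pi$ is conserving from $i$ and $V_2^*(X_t)\to0$ $P_i^\pi$-a.s.*

*If $k$ is odd, then $\pi\in\Pi(k,i)$ if and only if* (a) *holds together with*

(b) *$E_i^\pi|Y|^k<\infty$ and $E_i^\pi\kappa(X_t)\to0$.*

PROOF. An optimal policy satisfies (a) by Lemma 2.1 and (2.5), since $W_1(t)\to Y$ and $W_2(t)\to Y^2$.

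Conversely, let $\pi$ be admissible and satisfy (a). By Lemma 2.2(3), its moments of order less than $k'$ are optimal. If $k'<\infty$, a strictly smaller $k'$-th moment would contradict the definition of $V_{k'}^*$. Therefore
$$V_l(\pi,i)=V_l^*(i),\qquad l\le k'.\tag{2.6}$$
When $k=k'$, admissibility follows from (a) by Lemma 2.2(3), and the proof is complete.

Let $k$ be odd, and let $\pi$ be admissible and satisfy (a). Its continuations have the same two properties, so (2.6) applies to them. Put $Z_t=Y-W_1(t)=Y-E[Y|\mathcal F_t]$. By (2.1) and the definition of $V_k^*$,
$$D_t:=V_k^*(X_t)-V_k(\pi(\bar h_t),X_t)=\kappa(X_t)-E[Z_t^k|\mathcal F_t]\ge0.$$
Conditioning on the next action and state gives
$$V_k(\pi(\bar h_t),X_t)=E\big[w_k(r(X_t,\Delta_t),X_{t+1})-D_{t+1}\,\big|\,\mathcal F_t\big].$$
By (2.2), $D_t$ is thus a martingale. For every bounded stopping time $\sigma$ it follows that
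$$V_k^*(i)-V_k(\pi,i)=ED_\sigma=E\kappa(X_\sigma)-EZ_\sigma^k.\tag{2.7}$$
Since $Y\in L^k$, we have $E|Z_t|^k\to0$. So the left side of (2.7) vanishes exactly when $E\kappa(X_t)\to0$. ∎

For odd $k$, the optimal moments give no bound on $E|Y|^k$, so admissibility could be lost in a limit of optimal policies. We control it by an additive cost. For $x\in G$ and $a\in A_k^*(x)$ put $d(x,a,j)=r(x,a)+V_1^*(j)-V_1^*(x)$ and
$$c(x,a)=\sum_jq(j|x,a)\Big\{|d(x,a,j)|^k+m(x)^{\frac{k-2}{k-1}}d(x,a,j)^2\Big\}\in[0,\infty].$$
For a conserving policy write $c_t=c(X_t,\Delta_t)$ and $J(\pi,i)=E_i^\pi\sum_tc_t$. The next estimate is a martingale analogue of Wolff's inequality; compare the dyadic versions in [2].

**LEMMA 2.3.** *Let $k\ge3$ be odd and let $\pi$ be conserving from $i\in G$.*

1. *$E|W-V_1^*(i)|^k\le KJ(\pi,i)$, where $K>0$ depends only on $k$.*
2. *If $\pi\in\Pi(k,i)$, then $|\kappa(i)|\le KJ(\pi,i)<\infty$.*
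3. *If $\varphi(i)=0$, then $J(\pi,i)=0$.*

PROOF. Put $d_t=W_1(t+1)-W_1(t)=d(X_t,\Delta_t,X_{t+1})$, $v_t=E[d_t^2|\mathcal F_t]$ and $U_t=\sum_{s\ge t}v_s$. Then
$$J(\pi,i)=E\sum_t|d_t|^k+E\sum_tv_t\,m(X_t)^{\frac{k-2}{k-1}}.\tag{2.8}$$

(1) By (2.4) and Lemma 2.2(1) with $y=-V_1^*(i)$, we have $E(W_1(t)-W_1(0))^{k-1}\le m(i)$. Apply this and Lemma 1.2, with $p=k-1$, to each continuation of $\pi$. We obtain
$$E[U_t^{(k-1)/2}|\mathcal F_t]\le C_{k-1}m(X_t).$$
In particular $U_0<\infty$ and $U_t\to0$ a.s., so
$$U_0^{k/2}=\sum_t\big(U_t^{k/2}-U_{t+1}^{k/2}\big)\le\frac k2\sum_tv_tU_t^{(k-2)/2}.$$
Condition the $t$-th term on $\mathcal F_t$ and use Jensen's inequality:
$$EU_0^{k/2}\le\frac k2\,E\sum_tv_t\big(C_{k-1}m(X_t)\big)^{\frac{k-2}{k-1}}.$$
Now (1) follows from (2.8), Lemma 1.2 with $p=k$, and Fatou's lemma.

(2) Here $W=Y$, so the first inequality follows from (1). The martingale $W_1(t)=E[Y|\mathcal F_t]$ is bounded in $L^k$. By Lemma 1.2, the first term of (2.8) is finite and $U_0\in L^{k/2}$. By Lemma 2.1,
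$$m(X_t)=E[(Y-W_1(t))^{k-1}|\mathcal F_t]\le2^{k-1}E[Y^{k-1}|\mathcal F_t].$$
Doob's inequality gives $\sup_tm(X_t)\in L^{k/(k-1)}$. Hölder's inequality with exponents $k/2$ and $k/(k-2)$ now shows that the second term of (2.8) is finite.

(3) We have $EW_1(t)^2\le V_2^*(i)=0$, so every $d_t$ vanishes a.s. ∎

To treat all cases together, put $c=0$, $\kappa=0$ and $K=1$ when $k$ is even or infinite.

Let $\mathcal A$ be a family of sets $\mathcal A(x)\subset A_k^*(x)$, $x\in G$. Let $\Pi_{\mathcal A}(x)$ consist of the policies in $\Pi(k,x)$ that, started at $x$, a.s. use only actions from $\mathcal A$. Call $\mathcal A$ *sufficient* if $\Pi_{\mathcal A}(x)\neq\emptyset$ for all $x\in G$. In that case
$$J_{\mathcal A}(x)=\inf\{J(\pi,x):\pi\in\Pi_{\mathcal A}(x)\}$$
is finite. The family $A_k^*$ is sufficient by Lemma 2.1.

**LEMMA 2.4.** *Let $\mathcal A$ be sufficient, $I\subset G$ finite and $\epsilon>0$. There are a finite set $\Gamma\subset G$ and actions $f(x)\in\mathcal A(x)$, $x\in\Gamma$, with the following properties.*

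1. *For each $i\in I$ there is a bounded stopping time $\sigma\le\zeta:=\inf\{t\ge0:X_t\notin\Gamma\}$ such that, when $f$ is used on $\Gamma$,*
$$E_i\big[\varphi(X_\sigma)+|\kappa(X_\sigma)|/K\big]<\epsilon.$$
2. *The family $\mathcal A'$ obtained by replacing $\mathcal A(x)$ with $\{f(x)\}$ for $x\in\Gamma$ is sufficient, and $J_{\mathcal A'}(i)\le J_{\mathcal A}(i)+\epsilon$ for $i\in I$.*

PROOF. *Step 1: a stopping problem.* Define
$$\psi(x)=\inf_{\pi\in\Pi_{\mathcal A}(x)}E_x^\pi\Big[\sum_tc_t+\sup_t\varphi(X_t)\Big],\qquad x\in G.$$
By Lemma 2.3(2), $\varphi+|\kappa|/K\le\psi<\infty$. If $\pi\in\Pi_{\mathcal A}(x)$, Lemma 2.1 gives
$$\psi(X_t)\le E_x^\pi\Big[\sum_{s\ge t}c_s+\sup_{s\ge t}\varphi(X_s)\,\Big|\,\mathcal F_t\Big].\tag{2.9}$$
Hence $\psi(X_t)$ is integrable, and $E_x^\pi\psi(X_t)\to0$ by Theorem 2.1 and dominated convergence.

Choose $\lambda\ge1$ with $J_{\mathcal A}(i)+\epsilon<\lambda\epsilon$ for $i\in I$. For each $i\in I$ choose a policy in $\Pi_{\mathcal A}(i)$ whose cost $J$ is less than $J_{\mathcal A}(i)+\epsilon/5$. Next choose $t\ge1$, and then a finite set $L$ with $I\subset L\subset G$, such that these policies satisfy
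$$\lambda E_i\psi(X_t)<\epsilon/5,\qquad \lambda\sum_{s\le t}E_i[\psi(X_s);X_s\notin L]<\epsilon/5.$$
Put $\delta=\epsilon/(5t)$ and $u_0=\lambda\psi$. Let $u_{n+1}=\lambda\psi$ on $G\setminus L$, and for $x\in L$ let
$$u_{n+1}(x)=\min\Big\{\lambda\psi(x),\ \delta+\inf_{a\in\mathcal A(x)}\Big[c(x,a)+\sum_jq(j|x,a)u_n(j)\Big]\Big\}.$$
The $u_n$ decrease to a function $u\ge0$. The convergence is uniform because $L$ is finite, so $u$ is a fixed point of this recursion.

Run the policy chosen for $i$ until the time $\eta$ that is the earlier of $t$ and the first exit from $L$. Backward induction gives
$$u(i)\le u_t(i)\le E_i\Big[\sum_{s<\eta}(c_s+\delta)+\lambda\psi(X_\eta)\Big]\le J_{\mathcal A}(i)+\tfrac45\epsilon,\qquad i\in I.\tag{2.10}$$

Let $\Gamma=\{x\in L:u(x)<\lambda\psi(x)\}$. For $x\in\Gamma$ choose $f(x)\in\mathcal A(x)$ with
$$c(x,f(x))+\sum_jq(j|x,f(x))u(j)\le u(x)-\delta/2.\tag{2.11}$$
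Under $f$, the process $u(X_{n\wedge\zeta})+\frac\delta2(n\wedge\zeta)$ is a nonnegative supermartingale. So $\zeta<\infty$ a.s., and $\lambda E_i\psi(X_\zeta)\le u(i)<\lambda\epsilon$ for $i\in I$. As $\psi$ is bounded on $\Gamma$, property (1) holds with $\sigma=\zeta\wedge n$ for large $n$.

*Step 2: a policy that uses $\mathcal A'$.* For $y\in G\setminus\Gamma$ choose $\pi^y\in\Pi_{\mathcal A}(y)$ attaining $\psi(y)$ to within $\delta/(4\lambda)$. Define $\rho$ as follows. On $\Gamma$ it uses $f$. Whenever the process starts at a state $y\notin\Gamma$, or leaves $\Gamma$ for $y$, it starts $\pi^y$ afresh and follows it until the next visit to $\Gamma$. This policy uses only $\mathcal A'$.

Let $T=\inf\{s\ge1:X_s\in\Gamma\}$. Since $u\le\lambda\psi$ and $\lambda\ge1$, inequality (2.9) gives, for $y\in G\setminus\Gamma$,
$$E_y^\rho\Big[\sum_{s<T}c_s+u(X_T)1_{\{T<\infty\}}\Big]\le\lambda E_y^{\pi^y}\Big[\sum_sc_s+\sup_s\varphi(X_s)\Big]\le u(y)+\delta/4.$$
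Combining this with (2.11), we find for $x\in\Gamma$ that
$$E_x^\rho\Big[\sum_{s<T}c_s+u(X_T)1_{\{T<\infty\}}\Big]\le u(x)-\delta/4.$$
Iterate over the successive visits to $\Gamma$. It follows that the expected number of visits is finite and that
$$J(\rho,x)\le u(x)+\delta/4,\qquad x\in G.\tag{2.12}$$

*Step 3: $\rho$ is optimal on $G$.* Almost surely, some excursion outside $\Gamma$ never ends. Each excursion follows an optimal policy, so by Theorem 2.1 there is probability zero that it never ends and $\varphi(X_s)\not\to0$. There are only countably many excursions. Thus $\rho$ satisfies (a) of Theorem 2.1 from every state of $G$, and it is optimal if $k$ is even or infinite.

Let $k$ be odd. By (2.12), Lemma 2.2(3) and Lemma 2.3(1), $\rho$ is admissible on $G$. By (2.6), its moments of order less than $k$ are optimal. Put $D(x)=V_k^*(x)-V_k(\rho,x)$.

For $y\notin\Gamma$, the policies $\pi^y$ and $\rho$ agree before $T$. At $T$ the first continues optimally and the second restarts as $\rho$. By (2.1),
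$$D(y)=E_y^\rho[D(X_T);T<\infty].$$
For $x\in\Gamma$, (2.7) with $\sigma=1$ gives $D(x)=\sum_jq(j|x,f(x))D(j)$, so the same identity holds at $x$. Iteration gives
$$|D(x)|\le\max_\Gamma|D|\cdot P_x^\rho\{\text{at least $n$ visits to }\Gamma\}\longrightarrow0,\qquad x\in G.$$
(If $\Gamma$ is empty there is nothing to prove.) Hence $\rho$ is optimal on $G$, and $\mathcal A'$ is sufficient. The bound in (2) follows from (2.10) and (2.12). ∎

**THEOREM 2.2.** *Let $2\le k\le\infty$ and let Assumption B hold. There is a deterministic stationary policy $f^\infty$ such that*
$$f^\infty\in\Pi(k,i)\quad\text{for every $i$ with }\Pi(k,i)\ne\emptyset.$$
*In particular, if $\Pi(k)\neq\emptyset$, then $\Pi(k)$ contains a deterministic stationary policy.*

PROOF. Take finite sets $I_n$ increasing to $G$, and put $\mathcal A_0=A_k^*$. Apply Lemma 2.4 to $\mathcal A_{n-1}$, $I_n$ and $\epsilon=2^{-n}$ to obtain $\Gamma_n$ and $\mathcal A_n$. An action, once fixed, never changes. So we may choose $f(x)\in\bigcap_n\mathcal A_n(x)$ for $x\in G$, and define $f$ arbitrarily elsewhere.

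The policy $f^\infty$ is conserving from every state of $G$. All expectations below refer to it. By Lemma 2.4(1),
$$\inf_{\sigma\text{ bounded}}E_x\big[\varphi(X_\sigma)+|\kappa(X_\sigma)|\big]=0,\qquad x\in G.\tag{2.13}$$
Thus $\inf_t\varphi(X_t)=0$ a.s. from every $x\in G$. The Markov property gives $\liminf_t\varphi(X_t)=0$ a.s. By Assumption B and Lemma 2.2(2), $\varphi(X_t)\to0$ a.s. So $f^\infty$ satisfies (a) of Theorem 2.1, which finishes the proof when $k$ is even or infinite.

Let $k$ be odd and $i\in G$. We first prove admissibility. Let $\zeta_n$ be the first exit time from $\Gamma_1\cup\dots\cup\Gamma_n$. Every policy using $\mathcal A_n$ agrees with $f^\infty$ before $\zeta_n$, so
$$E_i\sum_{t<\zeta_n}c_t\le J_{\mathcal A_n}(i).$$
The right side is bounded in $n$, because $J_{\mathcal A_n}(i)\le J_{\mathcal A_{n-1}}(i)+2^{-n}$ once $i\in I_n$. The times $\zeta_n$ increase to the first exit time from $\bigcup_n\Gamma_n$, so the expected cost before that exit is finite.

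If $x\in G$ lies in no $\Gamma_n$, then the stopping time of Lemma 2.4(1) from $x$ is zero for all large $n$. This forces $\varphi(x)=0$. By Lemma 2.3(3), no cost is incurred after such a state is reached. Hence $J(f^\infty,i)<\infty$, and $f^\infty$ is admissible on $G$ by Lemmas 2.2(3) and 2.3(1).

Finally put $D(x)=V_k^*(x)-V_k(f^\infty,x)$ and $b(x)=E_x|Y-V_1^*(x)|^k$. In (2.7) we have $Z_\sigma=Z_0-E[Z_0|\mathcal F_\sigma]$, so $E_x|Z_\sigma|^k\le2^kb(x)$. Together with (2.13), this gives $0\le D\le2^kb$ on $G$. Using (2.7) once more,
$$D(i)=E_iD(X_t)\le2^kE_ib(X_t)=2^kE_i|Z_t|^k\longrightarrow0.$$
With (2.6), this proves $f^\infty\in\Pi(k,i)$. ∎

Theorems 2.1 and 2.2 make no assertion for $k=1$. We now allow $1\le k\le\infty$ and turn to the other conclusions of [9]. These can fail without absorption (Example 2.2), but they need no uniform rate.

**ASSUMPTION C.** For every policy and initial state:

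(i) $\tau<\infty$ a.s.;

(ii) $E|Y|^l<\infty$ for $l\le k$;

(iii) if $k$ is odd, $E(Y^+)^p<\infty$, where $p>k$ is fixed.

Assumption C for $k$ implies Assumption C for every smaller order. It holds for $k=\infty$ under the hypotheses of [9], since $\tau$ then has a geometric tail.

It also holds for $k=\infty$ in a controlled queue with $|X_{t+1}-X_t|\le1$, drift at most $-\gamma<0$ on $S_0$, and $|r(i,a)|\le\beta(1+i)^n$. Indeed, $\tau$ has a geometric tail from each state by Azuma's inequality, and $|Y|\le\beta\tau(1+i+\tau)^n$. Assumption A fails for this queue when $S$ is infinite, because $\tau\ge i$.

Write $\pi^n\to\pi$ at $i$ if the probability of every finite history starting at $i$ converges.

**LEMMA 2.5.** *Let Assumption C hold and let $\pi^n\to\pi$ at $i$. Then $M_l(\pi^n,i)\to M_l(\pi,i)$ for $l<k$. If $k<\infty$, then $\limsup_nM_k(\pi^n,i)\le M_k(\pi,i)$.*

PROOF. The history up to $\tau$ takes countably many values and determines $Y$. By Scheffé's lemma, the laws of $Y$ converge in total variation. By Lemma 1.1, the expectations in (ii) and (iii) are bounded over all policies. So $Y^l$ is uniformly integrable over policies for $l<k$, and so is $(Y^+)^k$ for odd $k$. Apply Fatou's lemma to $Y^k$ if $k$ is even, and to $(Y^-)^k$ if $k$ is odd. ∎

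As in [9], call $f^\infty$ *$k$-moment optimal among stationary policies* if the following holds for every $g^\infty$: at the first $l\le k$, if any, for which the functions $M_l(f^\infty,\cdot)$ and $M_l(g^\infty,\cdot)$ differ, the former is at least the latter at every state.

**THEOREM 2.3.** *Let $1\le k\le\infty$ and let Assumption C hold.*

1. *For $i\in G$, a policy belongs to $\Pi(k,i)$ if and only if it is conserving from $i$. In particular, every $f$ with $f(x)\in A_k^*(x)$ on $G$ gives a policy that is optimal throughout $G$.*
2. *If $f^\infty$ is $k$-moment optimal among stationary policies, then $f^\infty\in\Pi(k)$.*
3. *If $A$ is finite, then $\Pi(k)$ contains a stationary policy.*

PROOF. (1) Necessity is Lemma 2.1. Let $\pi$ be conserving, and let $\pi^n$ follow $\pi$ for $n$ steps and then continue optimally. This policy is admissible by (ii), and (2.3) gives $V_l(\pi^n,i)=EW_l(n)=V_l^*(i)$ for $l\le k$. Since $\pi^n\to\pi$ at $i$, Lemma 2.5 shows that $\pi$ is optimal.

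(2) For $x\in S_0$ let $p_x$ be the supremum over policies of the probability of returning to $x$. If $p_x=1$, we could concatenate policies with return probabilities at least $1-2^{-n}$, $n\ge1$, and contradict (i). So the expected number of visits to $x$ is always at most $1/(1-p_x)<\infty$.

Put $\Pi(0,x)=\Pi(0)=\Pi$ and $A_0^*(x)=A$. Suppose inductively that $f^\infty\in\Pi(l-1)$, where $1\le l\le k$. By (1), $\Pi(l-1,x)$ consists of the policies that use only $A_{l-1}^*$ from $x$. Put
$$u(x)=\sup\{M_l(\pi,x):\pi\in\Pi(l-1,x)\},$$
which is finite by Lemma 1.1.

Given $\epsilon>0$, let $\epsilon_x=\epsilon2^{-x}(1-p_x)$ for $x\in S_0$, and $\epsilon_0=0$. Choose $\pi^x\in\Pi(l-1,x)$ with $M_l(\pi^x,x)\ge u(x)-\epsilon_x$. By conditioning on the first action, we may suppose that this action is deterministic; call it $g(x)$.

Let $\rho^n$ use $g$ for $n$ steps and then start $\pi^{X_n}$. The policies $\rho^n$ and $\rho^{n+1}$ agree for $n+1$ steps, and both then continue in $\Pi(l-1,X_{n+1})$. By (2.1),
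$$M_l(\rho^{n+1},i)\ge M_l(\rho^n,i)-E_i^{g^\infty}\epsilon_{X_{n+1}}.$$
Summing gives $M_l(\rho^n,i)\ge u(i)-\epsilon$. By Lemma 2.5, $M_l(g^\infty,i)\ge u(i)-\epsilon$ for all $i$.

Since $g^\infty\in\Pi(l-1)$, the hypothesis gives $M_l(f^\infty,\cdot)\ge M_l(g^\infty,\cdot)$. Letting $\epsilon\to0$ proves $f^\infty\in\Pi(l)$. This completes the induction, and also covers $k=\infty$ because all policies are admissible.

(3) We use compactness of the space of policies, as in Schäl [15]. Here $\Pi$ is a countable product of finite-dimensional simplices, and convergence in this product implies convergence at every $i$. By Lemma 2.5, each $M_l(\cdot,i)$, $l\le k$, is upper semicontinuous. Hence the sets $\Pi(l,i)$ are nonempty, compact and decreasing, and their intersection $\Pi(k,i)$ is nonempty. Thus $G=S$, and (1) applies. ∎

The following examples show the role of the assumptions. Rewards not mentioned are zero.

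**EXAMPLE 2.1** (Assumption B cannot be omitted from Theorem 2.2). In state $1$, action $n\ge1$ moves to state $2$ with probability $2^{-n}$ and otherwise stays. State $2$ pays $1$ and leads to state $3$, which pays $-1$ and leads to state $1$.

Starting at $1$, the sums $Y_t$ converge exactly when state $2$ is visited finitely often, and then $Y=0$. The policy that uses action $t+1$ at time $t$ is therefore admissible and optimal at $1$, for every $k$. No stationary policy is admissible there.

**EXAMPLE 2.2** (Each part of Theorem 2.3 can fail without (i)). In state $n\ge1$, allow either a move to $n+1$ or a move to $0$ with reward $1$. Moving on forever is conserving but not optimal. If the reward is changed to $1-1/n$, there is no optimal policy.

For part (2), take state $1$ of Example 2.1, but let state $2$ pay $-1$ and lead to $0$. Every stationary policy gives $Y=-1$ from state $1$. Using action $t+1$ at time $t$ gives a larger mean.

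**EXAMPLE 2.3** (Parts (1) and (3) of Theorem 2.3 can fail without (iii), for every odd $k$). The construction is of the familiar double-or-nothing kind; compare [4].

Let $\nu$ be uniform on $\{1,\dots,k\}$, let $L_j$ be the Lagrange basis polynomials for these points, and put $\omega(z)=\prod_{j=1}^k(z-j)$. Given $e>0$, for sufficiently large $z$ the measure
$$\nu_e=\nu+\frac e{\omega(z)}\Big(\delta_z-\sum_{j=1}^kL_j(z)\delta_j\Big)$$
is a probability law on $(0,\infty)$. Its moments of order less than $k$ are those of $\nu$, and its $k$-th moment is larger by $e$.

At stage $n\ge1$ there are two actions. *Stop* ends the process with a payment of law $\nu_{e_n}$. *Go* moves to stage $n+1$ with probability $1/2$, and otherwise ends the process with a payment of law $\nu$. Payments are made in auxiliary states leading to $0$. From stage $n$, stopping at stage $s\ge n$ raises the $k$-th moment above that of $\nu$ by $2^{n-s}e_s$, while never stopping raises it by $0$.

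If $e_n=2^n$, never stopping is conserving but not optimal. In particular, the condition on $\kappa$ in Theorem 2.1 is needed. If $e_n=2^n-1$, no optimal policy exists. In both cases (i), (ii) and even Assumption A hold.

## 3. Algorithm

We extend the policy improvement scheme of [9, Section 3] to countable $S$. Throughout this section $A$ and $k$ are finite. We assume that, for some $p>k$, every policy satisfies $\tau<\infty$ a.s. and $E|Y|^p<\infty$ from every state. Then Assumption C holds. Moreover, $Y^k$ is uniformly integrable over policies, so the proof of Lemma 2.5 shows that $M_k(\cdot,i)$ is continuous.

Call $f$ a *selector* if $f(i)\in A_{k-1}^*(i)$ for all $i$. For a selector $f$ and $a\in A_{k-1}^*(i)$ put
$$Q_f(i,a)=(-1)^{k+1}\sum_jq(j|i,a)\sum_{l=0}^k\binom kl r(i,a)^{k-l}V_l(f^\infty,j).$$
This is the value of $M_k$ at $i$ for the policy that takes $a$ and then follows $f^\infty$. Starting from any selector $f_0$, choose
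$$f_{n+1}(i)\in\operatorname*{arg\,max}_{a\in A_{k-1}^*(i)}Q_{f_n}(i,a),\qquad i\in S.\tag{3.1}$$

**THEOREM 3.1.** *Under the assumptions of this section:*

1. *for each $i$, $M_k(f_n^\infty,i)$ increases to $(-1)^{k+1}V_k^*(i)$;*
2. *every pointwise limit point $f$ of $(f_n)$ satisfies $f^\infty\in\Pi(k)$;*
3. *for each $i$, $f_n(i)\in A_k^*(i)$ for all sufficiently large $n$.*

PROOF. Let $f$ be a selector and let $\pi$ use only $A_{k-1}^*$. The policies that follow $\pi$ for $t$ steps and then $f^\infty$ converge to $\pi$. By Theorem 2.3(1), they and their continuations have the optimal moments of order less than $k$. Comparing consecutive ones by (2.1) and using continuity, we obtain
$$M_k(\pi,i)-M_k(f^\infty,i)=\sum_{t\ge0}E_i^\pi\big[Q_f(X_t,\Delta_t)-M_k(f^\infty,X_t)\big].\tag{3.2}$$
For $f=f_n$ and $\pi=f_{n+1}^\infty$ every term is nonnegative. Hence
$$M_k(f_{n+1}^\infty,i)\ge\max_{a\in A_{k-1}^*(i)}Q_{f_n}(i,a)\ge M_k(f_n^\infty,i).\tag{3.3}$$

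Limit points exist because $A$ is finite and $S$ is countable. Let $f$ be one. Continuity and (3.3) give $M_k(f^\infty,i)=\lim_nM_k(f_n^\infty,i)$ and $Q_f(i,a)\le M_k(f^\infty,i)$ for $a\in A_{k-1}^*(i)$. By (3.2), $f^\infty\in\Pi(k)$. This proves (1) and (2).

If (3) failed at $i$, some limit point would have $f(i)\notin A_k^*(i)$, contrary to Lemma 2.1. ∎

The resulting procedure is as follows.

1. Set $l=1$ and $A_0^*(i)=A$, and choose any decision rule.
2. Run (3.1) from this rule, with $l$ in place of $k$, and take a limit point $f$. Then $f^\infty\in\Pi(l)$.
3. If $l=k$, stop. Otherwise determine $A_l^*$ from (2.2) using the moments of $f^\infty$, increase $l$ by one, and return to step 2 with the rule $f$.

When $S$ is infinite, step 2 is a limiting procedure, and we do not claim that it ends after finitely many iterations.
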